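# MODEL-FREE TEST FOR SUBSTRUCTURES OF HIGH DIMENSIONAL PRECISION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a prescribed set of $s$ off-diagonal entries of a $p\times p$ precision matrix vanishes, when $p$ may be proportional to the sample size $n$. The set is arbitrary, and no Gaussian, linear process or sparsity assumption is made. We assume equivalence of moments for quadratic polynomials, a precision matrix of bounded operator norm, a nondegeneracy condition, and a tail bound that keeps the squared Mahalanobis norm of an observation below $(1/3-\epsilon)n$. The test then has asymptotically exact size if $s\to\infty$ or $p/n\to0$. It is consistent when the sum of squares of the tested entries is of larger order than $\gamma/n$, where $\gamma\ge\sqrt s$ is an explicit fourth moment functional. This order cannot be improved near any null distribution that satisfies the assumptions. The test is built from a reweighted inverse of the sample covariance matrix whose bias is $O(p^{3/2}/n^2)$ in Frobenius norm.

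*Keywords and phrases:* Gaussian approximation, half-sampling, inversion bias, local minimax testing, precision matrix.

## 1. Introduction.

A zero in a precision matrix says that two variables are uncorrelated after linear adjustment for all the others. Hypotheses about networks, such as bandedness, absence of links between two groups, or the fit of a given graph, assert many such zeros at once. Let $X_1,\dots,X_n$ be i.i.d. copies of $X\in\mathbb R^p$, with mean $\mu$, covariance matrix $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}=(\omega_{jk})$. Given a set $\mathcal S\subset\{(j,k):j<k\}$ of cardinality $s\ge1$, we consider
$$H_0:\ \omega_{jk}=0\quad\text{for all }(j,k)\in\mathcal S. \tag{1.1}$$
The entries outside $\mathcal S$ are unknown and may all be nonzero.

### 1.1. Earlier work.

Han and Wu (2020) developed sum-of-squares tests, calibrated by half-sampling, for both $\Sigma$ and $\Omega$. Their theory for $\Sigma$ covers nonlinear Volterra processes in any dimension. Their theory for (1.1) is more restrictive. It assumes a sub-Gaussian linear process and $p=o(n)$, and the half-sampling calibration is proposed without a validity theorem. The chi-square approximation in their Theorem 4.1(i) also requires $p^2sf_1/(nf_2^2)\to0$, where $f_1$ and $f_2$ are the trace and the Frobenius norm of the limiting covariance matrix. For $N(0,I)$ data, direct calculation gives $f_1\asymp f_2^2\asymp s$, so the requirement is $p^2s=o(n)$. (Their Remark 4.1 states different orders.)

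Other procedures use normality or sparsity; see Verzelen and Villers (2009), Ren et al. (2015), Xia, Cai and Cai (2018), and the maximum-type test of Zhai, Zhong and Wu (2026). Without such structure, the obstacle is the bias of the inverse sample covariance matrix. For Gaussian data this bias is a multiple of $\Omega$ and preserves zeros. For nonlinear data it can create entries of order one where $\Omega$ vanishes (Example 2.1).

Bias corrections for general distributions were given by Chang, Kuchibhotla and Rinaldo (2023), Lin et al. (2024), Chang and Kuchibhotla (2026) and Liu et al. (2026). To our knowledge, their distribution theory concerns scalar functionals with $p/n\to0$. Problem (1.1) can involve order $p^2$ entries, and their biases accumulate in a sum of squares.

The closest precursor of our estimator comes from randomized linear algebra. Niu et al. (2025, Proposition 3.2) reduce the inversion bias of a row-sampled matrix by reweighting each row according to its leverage score in the full matrix. In our setting their weights depend on the unknown $\Omega$. We use those weights as a device in the proofs.

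### 1.2. Main results.

We replace the unknown weights by the solution of a self-consistent equation. This gives an exact leave-one-out identity, which leads to three results under Assumptions 2.1–2.3.

First, the whole matrix estimate has Frobenius bias $O(p^{3/2}/n^2)$, after an event of negligible probability is discarded. Even for $p\asymp n$, the bias of all entries together is thus no larger in order than the standard error of one entry.

Second, if $s\to\infty$ or $p/n\to0$, inner products between estimates from disjoint blocks behave under $H_0$ like inner products of independent Gaussian vectors. This yields tests of asymptotically exact size, with no estimation of fourth moments. The proof does not linearize the estimator.

Third, the tests detect signals with $\sum_{\mathcal S}\omega_{jk}^2\gg\gamma/n$, where $\gamma$ is defined in (2.3). We prove a lower bound of the same order near each null distribution, Gaussian or not.

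### 1.3. Organization of the paper.

Section 2 defines the estimator and the tests and gives their null theory. Section 3 treats power and optimality. Appendix A analyzes the weights, and Appendix B proves the theorems.

### 1.4. Notation.

For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For matrices, $\|\cdot\|$, $|\cdot|_F$ and $|\cdot|_*$ are the operator, Frobenius and nuclear norms. The entrywise product is $\circ$, and $\|\xi\|_q=(\mathsf E|\xi|^q)^{1/q}$. Constants $c,C,C_q$ may depend on the constants in the assumptions, the number of blocks and the level. They do not depend on $n$, $p$ or $\mathcal S$. In limits, $p$, $\mathcal S$ and the law of $X$ may all vary with $n$.

## 2. Testing a Given Substructure.

### 2.1. Overview.

Fix $K\ge3$ and form $K$ disjoint blocks of $m=\lfloor n/K\rfloor$ observations. Consider one block $X_1,\dots,X_m$, and put $\check X_i=(1,X_i^T)^T$. For $d\in(0,\infty)^m$, the leverage of observation $i$ under the weights $1/d_1,\dots,1/d_m$ is
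$$h_i(d)=d_i^{-1}\check X_i^T\Big(\sum_{l=1}^md_l^{-1}\check X_l\check X_l^T\Big)^{-1}\check X_i .$$
We choose $d$ to solve
$$d_i=1-h_i(d),\qquad i=1,\dots,m. \tag{2.1}$$
These are the stationarity equations of
$$\Phi(d)=\log\det\Big(\sum_id_i^{-1}\check X_i\check X_i^T\Big)+\sum_i(\log d_i-d_i).$$
The function $\Phi$ is concave (Appendix A.2), so the weights come from a convex program with no tuning parameter. With $\bar X_d=\sum_id_i^{-1}X_i/\sum_id_i^{-1}$, define
$$\tilde\Omega=(m+1)\Big\{\sum_{i=1}^md_i^{-1}(X_i-\bar X_d)(X_i-\bar X_d)^T\Big\}^{-1}. \tag{2.2}$$
Set $\tilde\Omega=0$ if (2.1) does not have a unique solution. Let $\tilde\omega_a\in\mathbb R^s$ collect the entries in $\mathcal S$ of the estimate from block $a$, and let $\omega=(\omega_{jk})_{(j,k)\in\mathcal S}$.

The scale of the problem is given by
$$U=\Omega(X-\mu),\quad W=(U_jU_k)_{(j,k)\in\mathcal S},\quad\Gamma=\mathsf{Cov}(W),\quad\gamma=|\Gamma|_F+\sqrt s. \tag{2.3}$$
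Note that $\mathsf EW=\omega$. The tests do not use $\Gamma$ or $\gamma$.

### 2.2. Asymptotic properties.

**Assumption 2.1.** For every $q\ge2$ there is a constant $L_q$ such that $\|f(X)\|_q\le L_q\|f(X)\|_2$ for all polynomials $f$ of degree at most two.

This holds for log-concave vectors and their polynomial images of fixed degree (Carbery and Wright (2001)). It holds for Volterra processes of fixed order whose i.i.d. innovations have a fixed law with all moments finite. To see this, expand $f(X)$ in products of orthonormal polynomials and iterate Burkholder's inequality, as in Lemma E.1 of Han and Wu (2020). The assumption is preserved by mixtures with weights bounded below, and by changes of measure with density bounded above and below.

**Assumption 2.2.** There is a constant $\kappa<1$ such that, for every $q\ge2$,
$$\mathsf P\{(X-\mu)^T\Omega(X-\mu)>\kappa m\}\le L_qm^{-q}.$$

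This is the only restriction on the dimension. The quadratic form has mean $p$. Under Assumption 2.1, Markov's inequality shows that $p\le n^{1-\epsilon}$ always suffices. If the form has variance $O(p^{2-\epsilon})$, as it does for linear processes, then $p\le(1-\epsilon)n/K$ suffices. Concentration of the form is not required, however.

**Assumption 2.3.** For a constant $L_0$: (i) $\|\Omega\|\le L_0$; (ii) $|\Gamma|_F^2\ge s/L_0$.

Part (ii) holds if the variances of the $U_jU_k$, $(j,k)\in\mathcal S$, are bounded below.

**Example 2.1.** Let $\xi_1,\dots,\xi_p$ be independent random signs, let $\varrho=(2+\xi_1\xi_2)/\sqrt5$, and put
$$X=(\xi_1,\xi_2,\varrho\xi_3,\dots,\varrho\xi_p)^T.$$
This is a Volterra process with $\Omega=I$. If $p/n\to c_*\in(0,5/9)$, the $(1,2)$ entry of the inverse sample covariance matrix exceeds a positive constant with probability tending to one (Appendix B). For $K=3$ and $c_*<5/27$, Assumptions 2.1–2.3 hold for every $\mathcal S$. □

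**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold. There is an event $\mathcal E$, determined by the block and satisfying $\mathsf P(\mathcal E^c)\le C_qm^{-q}$ for all $q$, on which (2.1) has a unique solution. Moreover,*
$$\big|\Sigma^{1/2}\{\mathsf E(\tilde\Omega\mathbf 1_{\mathcal E})-\Omega\}\Sigma^{1/2}\big|_F\le Cp^{3/2}/m^2, \tag{2.4}$$
*and, for every symmetric matrix $A$ and every $q\ge2$,*
$$\big\|\mathrm{tr}\{A(\tilde\Omega\mathbf 1_{\mathcal E}-\Omega)\}\big\|_q\le C_qm^{-1/2}\big(\|U^TAU\|_2+|\Omega^{1/2}A\Omega^{1/2}|_F\big). \tag{2.5}$$

The next theorem is the Gaussian approximation. We call a set *polyhedral* if it is obtained from finitely many half-spaces by unions, intersections and complements.

**Theorem 2.2.** *Suppose Assumptions 2.1–2.3 and $H_0$ hold, $n\to\infty$, and*
$$(p/n)^3/\sqrt s\to0. \tag{2.6}$$
*There are positive semidefinite matrices $\Xi=\Xi_n$ with $|\Xi|_F\asymp\gamma$ for which the following holds. If $Z_1,\dots,Z_K$ are i.i.d. $N(0,\Xi)$, then for every fixed polyhedral set $\mathcal R\subset\mathbb R^{K(K-1)/2}$,*
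$$\mathsf P\Big\{\Big(\frac{(m+1)\,\tilde\omega_a^T\tilde\omega_{a'}}{\gamma}\Big)_{a<a'}\in\mathcal R\Big\}-\mathsf P\Big\{\Big(\frac{Z_a^TZ_{a'}}{\gamma}\Big)_{a<a'}\in\mathcal R\Big\}\to0 .$$

No condition is placed on the leading eigenvalues of $\Xi$, so the inner products need not be asymptotically normal. The theorem makes no claim about the squared norms $|\tilde\omega_a|^2$, and the tests below do not depend on them.

### 2.3. Calibration by differencing.

*Hadamard half-sampling.* Let $H$ be a $K\times K$ Hadamard matrix whose first row consists of ones. Put
$$T_l=\Big|\sum_{a=1}^KH_{la}\tilde\omega_a\Big|^2,\qquad l=1,\dots,K.$$
Then $T_1$ pools all blocks, and each other $T_l$ measures the difference between two halves of the sample. For $\alpha\in\{1/K,\dots,(K-1)/K\}$, the test $\phi^H_\alpha$ rejects when $\#\{l:T_l\ge T_1\}\le\alpha K$.

*Three blocks.* Take $K=3$ and any $\alpha\in(0,1)$. The test $\phi^C_\alpha$ rejects when
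$$(\tilde\omega_1+\tilde\omega_2)^T\tilde\omega_3>\cot(\pi\alpha)\,\big|(\tilde\omega_1-\tilde\omega_2)^T\tilde\omega_3\big| .$$
The critical value is a Cauchy quantile. This version allows the largest dimension.

**Theorem 2.3.** *Under the conditions of Theorem 2.2, with the respective value of $K$, the rejection probabilities of $\phi_\alpha^H$ and $\phi^C_\alpha$ converge to $\alpha$.*

Orthogonal half-samples go back to McCarthy (1969), and Han and Wu (2020) use them to motivate their differencing scheme. The second test combines the cross statistic of Kim and Ramdas (2024) with the group $t$-statistic of Ibragimov and Müller (2010). Our contribution is the estimator and the theory that make these calibrations valid for (1.1).

**Remark 2.1.** Condition (2.6) excludes a bounded number of entries when $p\asymp n$. In that case the bound (2.4) has the same order as the standard error. We do not claim that the constant $1/3$ obtained with $K=3$ is optimal. The size results are asymptotic, and finite sample accuracy is not studied here. □

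## 3. Power Analysis.

**Theorem 3.1.** *Suppose Assumptions 2.1, 2.2 and 2.3(i) hold and $\omega\ne0$. Each of $\phi^H_\alpha$ and $\phi_\alpha^C$ rejects with probability at least*
$$1-C\Big(\frac{\gamma}{n|\omega|^2}+\frac1n\Big).$$

For a linear process, $\Gamma\preceq CI$, and the rate for $|\omega|^2$ is $\sqrt s/n$. Nonlinear dependence can make $\gamma$ larger than $\sqrt s$. The next theorem shows that every test suffers this loss. We write $\omega(Q)$ and $\gamma(Q)$ for the values under a law $Q$.

**Theorem 3.2.** *Let $p\le n$, and let $P$ be any law satisfying $H_0$ and Assumptions 2.1 and 2.3. For each $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$, depending only on $\epsilon$ and the constants in those assumptions, with the following property. For every test based on $n$ observations that has level $\alpha$ at $P$, there is a law $Q$ with*
$$\Big|\frac{dQ}{dP}-1\Big|\le\epsilon,\qquad|\omega(Q)|^2\ge c_\epsilon\,\frac{\max\{\gamma(P),\gamma(Q)\}}n,$$
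*at which the power is at most $\alpha+\epsilon$.*

The density bound implies that $Q$ inherits Assumptions 2.1 and 2.3(i) with comparable constants. If $P$ satisfies Assumption 2.2 and $\epsilon<1-\kappa$, so does $Q$, with a larger $\kappa<1$. Thus $\gamma/n$ is the detection boundary near each such $P$, even for tests that know $P$. For the corresponding problem of testing $\Sigma=I$ with Gaussian data, see Cai and Ma (2013).

## APPENDIX A: LEMMAS FOR THE REWEIGHTED INVERSE

### A.1. Reduction and conventions.

Put $N=m+1$ and $\rho=(p+1)/N$. We may assume that $N$ is large. We use the following notation.

- An event holds *whp* if its complement has probability $O(N^{-q})$ for every $q$.
- We write $\xi=O_*(a)$ if $\|\xi\|_q\le C_qa$ for every $q$.
- We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\xi=O_*(N^\epsilon a)$ for every $\epsilon>0$.

Both kinds of bound can be added and multiplied, by the Minkowski and Hölder inequalities. A maximum of polynomially many $O_*(a)$ variables is $O_\prec(a)$. If $\xi\prec a$, then $|\xi|\le N^\epsilon a$ whp.

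Let $x=(1,(X-\mu)^T\Omega^{1/2})^T$, so that $\mathsf Exx^T=I$. Assumptions 2.1 and 2.2 and the Paley–Zygmund inequality give $p=O(N)$. Replace $x$ by $x\mathbf 1\{|x|^2\le\kappa m+1\}$, and multiply by the matrix $I+O(N^{-q})$ that restores $\mathsf Exx^T=I$. Equation (2.1) is invariant under invertible linear maps of the $\check X_i$. Hence whp the standardized estimator changes by $O(N^{-q})$ for every $q$, and so do the moments used below. After enlarging $\kappa<1$, we may therefore assume
$$\mathsf Exx^T=I,\quad|x|^2\le\kappa N,\quad u^Tx=O_*(|u|),\quad x^TAx=O_*(\sigma(A)), \tag{A.1}$$
where $\sigma(A)=\|x^TAx\|_2+|A|_F$. In particular $\rho\le\kappa$. Throughout, $A$ is symmetric and deterministic.

The singular value decomposition and Minkowski's inequality give, for any fixed matrix $B$,
$$|Bx|=O_*(|B|_F),\qquad x^TBx=O_*(|B|_*),\qquad|B|_*\le\sqrt N|B|_F. \tag{A.2}$$
We also apply these bounds conditionally, when $B$ is independent of $x$.

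Let $f$ depend on at most $2N$ independent variables, and let $f_i$ not depend on the $i$th. Burkholder's inequality for the Doob martingale gives
$$\|f-\mathsf Ef\|_q\le C_q\sqrt N\max_i\|f-f_i\|_q,\qquad q\ge2. \tag{A.3}$$

Each inverse below is controlled on an event that holds whp and is a symmetric function of the observations defining that inverse. Outside that event, the inverse and the quantities built from it are set to zero. All these quantities are then bounded by powers of $N$. Our algebraic identities therefore hold up to errors that are $O_*(N^{-q})$ for every $q$, and we suppress these errors.

### A.2. Algebraic identities.

For an index set $\mathcal I$, let $\mathbb X$ have rows $x_i^T$, $i\in\mathcal I$. For $D=\mathrm{diag}(d)$, define
$$G=N(\mathbb X^TD^{-1}\mathbb X)^{-1},\qquad Y=G\mathbb X^TD^{-1},\qquad M=D^{-1}(I-\mathbb XY/N).$$
The columns of $Y$ are $y_i=Gx_i/d_i$. We have $M\mathbb X=0$ and
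$$\sum_{i\in\mathcal I}x_iy_i^T=NI,\qquad YDY^T=NG,\qquad0\preceq M\preceq D^{-1}. \tag{A.4}$$
Let tildes refer to a second vector $\tilde d$, and put $\Delta=\tilde D-D$. Substituting $YD=G\mathbb X^T$ and $DM=I-\mathbb XY/N$ gives
$$M-\tilde M=M\Delta\tilde M,\qquad Y-\tilde Y=Y\Delta\tilde M,\qquad\tilde G-G=Y\Delta\tilde Y^T/N. \tag{A.5}$$

Since $M_{ii}=(1-h_i)/d_i$, equation (2.1) says that $M$ has unit diagonal. Also $\partial_i\Phi=M_{ii}-1$, so by (A.5) the Hessian of $\Phi$ is $-M\circ M\preceq0$. At the solution for $|\mathcal I|=m$, the lower right $p\times p$ block of $G$ is $\Sigma^{1/2}\tilde\Omega\Sigma^{1/2}$.

Now add a point $x_0$ with parameter $d_0$, keeping the other weights fixed. The Sherman–Morrison formula gives, for $j,k\in\mathcal I$,
$$\begin{aligned}M^+_{00}&=(d_0+x_0^TGx_0/N)^{-1},&G^+&=G-M_{00}^+Gx_0x_0^TG/N,\\ y_0^+&=M^+_{00}Gx_0,&y_j^+&=y_j+M^+_{0j}Gx_0,\\ M^+_{0j}&=-M^+_{00}x_0^Ty_j/N,&M^+_{jk}&=M_{jk}+M^+_{0j}M^+_{0k}/M^+_{00}.\end{aligned} \tag{A.6}$$
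We shall also use Schur's inequality $\|B\circ M\|\le\|B\|\max_iM_{ii}$, valid for $M\succeq0$.

### A.3. Population weights.

**Lemma A.1.** *If $|\mathcal I|=N+O(\sqrt N)$, then whp $\mathbb X^T\mathbb X\succeq cNI$.*

*Proof.* Let $m_1=\lfloor(1+\kappa)N/2\rfloor$ and $m_2=\lfloor(1-\kappa)N/4\rfloor$. For a constant $\lambda>0$, put
$$R=\Big(m_1^{-1}\sum_{i<m_1}x_ix_i^T+\lambda I\Big)^{-1}.$$
Add one more point $x$, multiply the resulting matrix by its inverse, and take expectations. Exchangeability gives, for every unit vector $u$,
$$\mathsf E\,\frac{(u^Tx)(x^TRu)}{1+x^TRx/m_1}\le1 .$$
By (A.3) and the Sherman–Morrison formula, $v^T(R-\mathsf ER)v=O_*(|v|^2N^{-1/2})$, with constants depending on $\lambda$. So $R$ can be replaced by $\mathsf ER$ in the denominator at a cost $o(1)$.

Take for $u$ a top eigenvector of $\mathsf ER$, with eigenvalue $a$. Then $a/(1+\kappa'a)\le1+o(1)$, where $\kappa'=\kappa N/m_1$ is bounded away from $1$. Hence $a\le C$ for large $N$, with $C$ independent of $\lambda$. Replacing one observation changes $\lambda\,\mathrm{tr}R$ by at most $1$. By McDiarmid's inequality, $\mathrm{tr}R\le CN$ whp.

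We finish with the small-ball method of Koltchinskii and Mendelson (2015). Let $\mathcal V$ be the set of unit vectors with $v^TR^{-1}v\le2\lambda$. A unit vector outside $\mathcal V$ satisfies $\sum_{i<m_1}(v^Tx_i)^2\ge\lambda m_1$.

For $v\in\mathcal V$, condition on $R$ and use $m_2$ further observations. By (A.1), $\mathsf E\min(|v^Tx|,1)\ge c_1>0$. By symmetrization and contraction, the expected supremum over $\mathcal V$ of the deviation of the corresponding sample mean is at most
$$C(\lambda\,\mathrm{tr}R/m_2)^{1/2}\le C\sqrt\lambda.$$
Choose $\lambda$ to make this at most $c_1/4$. By McDiarmid's inequality, whp all these sample means exceed $c_1/2$. The sample mean of $(v^Tx_i)^2$ is then at least $c_1^2/4$. □

A superscript $\circ$ refers to the population weights $d_i^\circ=1-|x_i|^2/N\in[1-\kappa,1]$. These correspond to the weights of Niu et al. (2025).

**Lemma A.2.** *Let $|\mathcal I|=N+O(\sqrt N)$, and let $x$ be independent of the sample.*

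*(i) For fixed $u,v$, we have $u^T(G^\circ-I)v=O_*(|u||v|N^{-1/2})$.*

*(ii) $M^\circ_{ii}=1+O_*(N^{-1/2})$, and $M^\circ_{ij}=O_*(\sqrt{\rho/N})$ for $i\ne j$.*

*(iii) $x^TG^\circ AG^\circ x=O_*(\sigma(A))$.*

*Proof.* We drop the superscript $\circ$. By Lemma A.1, $\|G\|\le C$.

(i) By (A.6), deleting a point changes $u^TGv$ by $O_*(|u||v|/N)$. So (A.3) proves the claim with $\bar G=\mathsf EG$ in place of $I$.

Add the point $x_0=x$. By (A.4) and exchangeability,
$$\mathsf E(M^+_{00}xx^TG)=\{1+O(N^{-1/2})\}I,\qquad M_{00}^+=\{1+x^T(G-I)x/N\}^{-1}.$$
Replacing $G$ by $\bar G$ in $M_{00}^+$ costs $O_*(N^{-1/2})$, because both denominators are at least $1-\kappa$. Thus a unit eigenvector $u$ of $\bar G$ with eigenvalue $a$ satisfies
$$a\,\mathsf E\frac{(u^Tx)^2}{1+x^T(\bar G-I)x/N}=1+O(N^{-1/2}).$$
If $a>1$ is the largest eigenvalue, the left side is at least $a/\{1+\kappa(a-1)\}$. If $a<1$ is the smallest, the left side is at most that expression. In either case $(1-\kappa)|a-1|=O(N^{-1/2})$.

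(ii) Apply (A.6) with $x_i$ as the added point. The diagonal bound follows from (i). For the other bound, the vector $y_j$ computed without $x_i$ is independent of $x_i$ and has norm at most $C|x_j|=O_*(\sqrt{\rho N})$.

(iii) Let $\bar A=\mathsf E(GAG)$ and $g(x)=x^T\bar Ax$. For a unit vector $v$, put $a_v=|Av|+|A|_FN^{-1/2}$. Applying (i) to the rows of $A$ gives $|AGv|=O_*(a_v)$. By (A.2), $x^TGAGx=O_*(\sqrt N|A|_F)$. With (A.6), these bounds show that deleting a point changes $v^TGAGv$ by $O_*(a_v/N)$. Apply (A.3), and then take $v=x/|x|$, to get
$$x^TGAGx=g(x)+O_*(|A|_F). \tag{A.7}$$

Next take the first identity in (A.4) for the enlarged sample. Multiply it on the left by $v^T$ and on the right by $AG^+v$, and take expectations:
$$\frac{N}{|\mathcal I|+1}\mathsf E\,v^TAG^+v=\mathsf E\{M^+_{00}(v^Tx)x^TGAGv\}-\frac1N\mathsf E\{(M^+_{00})^2(v^Tx)(x^TGv)\,x^TGAGx\}.$$
The left side is $v^TAv+O(a_vN^{-1/2})$. On the right, replace $M^+_{00}$ by $1$. In the last term, then use (A.7), average over $G$, and replace $\bar G$ by $I$. Each step costs $O(a_vN^{-1/2})$. Therefore
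$$v^T\bar Av=v^TAv+N^{-1}\mathsf E\{(v^Tx)^2g(x)\}+O(a_vN^{-1/2}).$$
By homogeneity, an independent copy $x'$ satisfies
$$g(x')=x'^TAx'+\mathsf E_x\{N^{-1}(x^Tx')^2g(x)\}+O_*(|A|_F).$$
The kernel $N^{-1}(x^Tx')^2$ is symmetric and nonnegative, and its integral in $x$ is $|x'|^2/N\le\kappa$. It therefore has norm at most $\kappa$ on every $L^q$. Hence $(1-\kappa)\|g(x)\|_q\le C_q\sigma(A)$, and (iii) follows from (A.7). □

To solve (2.1) we must invert $M^\circ\circ M^\circ$. Diagonal dominance does this when all leverages are below $1/2$, as in Cattaneo, Jansson and Newey (2018). The next lemma covers every $\kappa<1$.

**Lemma A.3.** *If $N-2\le|\mathcal I|\le N$, then whp $M^\circ\circ M^\circ\succeq\frac34I$.*

*Proof.* Let $\Pi$ be the off-diagonal part of $M^\circ\circ M^\circ$. By Lemma A.2(ii), it suffices to show that the negative eigenvalues of $\Pi$ are $O_\prec(N^{-c})$. For $\mathcal J\subset\mathcal I$ of size $k$, define
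$$\Theta(\mathcal J)=\max_{|b|_\infty\le1}\frac{-N}{k(k-1)}\sum_{i\ne j\in\mathcal J}b_ib_j\Pi_{ij}\ \ge0 .$$
The value $\Theta(\mathcal I)$ is at most the average of $\Theta(\mathcal J)$ over all subsets of size $k$. By exchangeability, $\|\Theta(\mathcal I)\|_q\le\|\Theta(\mathcal J)\|_q$ for any one such subset. Take $k=\lfloor N^{1/4}\rfloor$.

Let $G'$ be $G^\circ$ computed on $\mathcal I\setminus\mathcal J$. By Woodbury's formula, the $\mathcal J\times\mathcal J$ block of $M^\circ$ is the inverse of $D^\circ_{\mathcal J}+\mathbb X_{\mathcal J}G'\mathbb X_{\mathcal J}^T/N$. By Lemma A.2(i) and (A.1), this last matrix differs entrywise from $I$ by $O_*(N^{-1/2})$. Expanding its inverse gives $M^\circ_{ij}=-x_i^TG'x_j/N+O_\prec(k/N)$ for $i\ne j$ in $\mathcal J$. Hence
$$N\Pi_{ij}=\mathcal K(x_i,x_j)+O_\prec(N^{-1/4}),\qquad\mathcal K(x,x')=(x^TG'x')^2/N .$$

Condition on $G'$. The kernel $\mathcal K$ is positive semidefinite and of finite rank, and $\sup_x\|\mathcal K(x,\cdot)\|_q\le C_q$. Split its spectral expansion as $\mathcal K_1+\mathcal K_2$, where $\mathcal K_1$ contains the eigenvalues above $\theta=k^{-1/6}$. Then
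$$\mathcal K_1(x,x)\le\theta^{-1}\|\mathcal K(x,\cdot)\|_2^2\le C/\theta.$$
Since $\mathcal K_1$ is positive semidefinite, it contributes at most $C/(k\theta)$ to $\Theta(\mathcal J)$. It also follows that $\sup_x\|\mathcal K_2(x,\cdot)\|_q\le C_q/\theta$.

By the Cauchy–Schwarz inequality, the square of the contribution of $\mathcal K_2$ is at most
$$Ck^{-3}\sum_{j,l\in\mathcal J}\Big|\sum_{i\in\mathcal J\setminus\{j,l\}}\mathcal K_2(x_i,x_j)\mathcal K_2(x_i,x_l)\Big|. \tag{A.8}$$
The terms with $j=l$ contribute $O_*(k^{-1}\theta^{-2})$. For $j\ne l$, the inner sum is $(k-2)\mathcal K_3(x_j,x_l)+O_*(\sqrt k\,\theta^{-2})$, where $\mathcal K_3$ is the operator square of $\mathcal K_2$. The kernel $\mathcal K_3$ is bounded by $C$ and has $L^2$ norm at most $C\theta$. By (A.3), the average of the $|\mathcal K_3(x_j,x_l)|$ is $O_*(\theta+k^{-1/2})$. Thus (A.8) is $O_*(k^{-1/6})$, and $\Theta(\mathcal I)\prec N^{-1/48}$.

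Finally, suppose $\Pi v=-\eta v$ with $|v|=1$ and $\eta>0$. Then
$$\eta|v|_\infty\le\max_i|\Pi_{i\cdot}|\prec N^{-1/2},\qquad\eta\le N|v|_\infty^2\Theta(\mathcal I).$$
Hence $\eta^3\prec N^{-1/48}$. □

### A.4. Estimated weights.

Let $\mathcal D=\{d:|d-d^\circ|_\infty\le N^{-2/5}\}$. Lemmas A.1 and A.3, (A.4), (A.5) and Schur's inequality show that whp, for all $d,\tilde d\in\mathcal D$,
$$\|G\|+\|M\|\le C,\qquad\|Y\|\le C\sqrt N,\qquad M\circ\tilde M\succeq\tfrac12I. \tag{A.9}$$
If $(M\circ\tilde M)u=e$, then $|u|\le2|e|$, and the $i$th equation gives
$$|u_i|\le2|e_i|+4|e|\Big(\sum_{j\ne i}M_{ij}^2\tilde M_{ij}^2\Big)^{1/2}. \tag{A.10}$$

**Lemma A.4.** *Let $N-2\le|\mathcal I|\le N$. Whp, the equations $M_{ii}(d)=1$, $i\in\mathcal I$, have a unique solution, and it lies in $\mathcal D$. At this solution,*
$$M_{ij}=O_*(\sqrt{\rho/N})\quad(i\ne j),\qquad y_j^TAy_j=O_*(\sigma(A)).$$

*Proof.* Put $e_i=M^\circ_{ii}-1$, so that $|e|=O_*(1)$. By (A.5), the equations are equivalent on $\mathcal D$ to
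$$d=d^\circ+\{M(d)\circ M^\circ\}^{-1}e.$$
By (A.9) and (A.10), uniformly over $d\in\mathcal D$, the last term has maximum norm at most
$$2|e|_\infty+C|e|\max_{i\ne j}|M^\circ_{ij}|\prec N^{-1/2}.$$
Brouwer's theorem therefore gives a solution in $\mathcal D$ whp. It is the only solution in $(0,\infty)^{\mathcal I}$, because $\Phi$ is concave and its Hessian at this point is negative definite.

Let $u=d-d^\circ$, so that $|u|_\infty\prec N^{-1/2}$. We have
$$(M^\circ\circ M^\circ)u=e+\{(M^\circ-M)\circ M^\circ\}u.$$
Each coordinate of the last term is at most $C\|M-M^\circ\||u|_\infty\prec N^{-1}$ in absolute value. Now (A.10) and Lemma A.2(ii) give $u_i=O_*(N^{-1/2})$. Consequently
$$w_j:=\Big(\sum_{k\ne j}u_k^2(M^\circ_{kj})^2\Big)^{1/2}=O_*(\sqrt{\rho/N}).$$
By (A.5), $|M_{ij}(1+u_jM_{jj}^\circ)-M^\circ_{ij}|\le Cw_j$, which proves the first bound.

Again by (A.5), $|y_j-y_j^\circ|\le C\sqrt N(|u_j|+w_j)=O_*(1)$. By (A.6), (A.2) and Lemma A.2(iii), we have $|Ay^\circ_j|=O_*(|A|_F)$ and $y_j^{\circ T}Ay_j^\circ=O_*(\sigma(A))$. The second bound follows. □

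From now on $|\mathcal I|\in\{N-2,N-1\}$, and three sets of weights appear.

- Plain symbols refer to the solution $d$ on $\mathcal I$.
- A superscript $+$ refers to the solution $d^+$ on $\mathcal I\cup\{0\}$.
- Tildes refer to the sample $\mathcal I$ with weights $\tilde d=d^+|_{\mathcal I}$.

Whp both $d$ and $\tilde d$ lie in $\mathcal D$. Put
$$\delta=\tilde d-d,\quad z=Gx_0,\quad\tilde z=\tilde Gx_0,\quad r=\tilde z-z,\quad\nu=-\tilde Y^Tx_0/N .$$
Since $M^+_{00}=1$, (A.5) and (A.6) give
$$\begin{gathered}N(G^+-G)=-\tilde z\tilde z^T+Y\Delta\tilde Y^T,\qquad y_0^+=\tilde z,\qquad y_j^+=\tilde y_j+\nu_j\tilde z,\\ M_{0j}^+=\nu_j,\qquad M^+_{jk}=\tilde M_{jk}+\nu_j\nu_k.\end{gathered} \tag{A.11}$$
Let $J=M\circ M$. For symmetric matrices $B$ and $F$, define $\beta(B)=(y_j^TBy_j)_{j\in\mathcal I}$ and
$$\mathcal B(B,F)=\mathrm{tr}(BGFG)-N^{-2}\beta(B)^TJ^{-1}\beta(F).$$
Finally, put
$$\varphi(x)=\mathcal B(A,xx^T),\qquad\psi(x)=x^TAGx-\mathrm{tr}A .$$

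**Lemma A.5.** *We have $\delta_j=O_*(\rho/N)$, $|r|=O_*(\rho^{3/2}N^{-1/2})$ and $\varphi(x_0)=O_*(\sigma(A))$. Moreover,*
$$N\,\mathrm{tr}\{A(G^+-G)\}=-\varphi(x_0)+O_\prec(|A|_FN^{-1/2}). \tag{A.12}$$

*Proof.* By Lemma A.4 and (A.11), $\nu_j=O_*(\sqrt{\rho/N})$, and $\tilde M_{jk}=O_*(N^{-1/2})$ for $j\ne k$. Also $\tilde M_{jj}=1-\nu_j^2$. The diagonal of the first identity in (A.5) therefore reads
$$(M\circ\tilde M)\delta=\nu\circ\nu .$$
The bound on $\delta_j$ follows from (A.10). The bound on $r$ follows from $r=-Y(\delta\circ\nu)$. By (A.5), we also have
$$\|\tilde M-M\|\prec N^{-1},\qquad\|\tilde Y-Y\|\prec N^{-1/2}. \tag{A.13}$$

Let $t=Y^Tx_0/N$. Then $|t|\le C$, $t_j=O_*(N^{-1/2})$ and
$$\varphi(x_0)=z^TAz-\beta(A)^TJ^{-1}(t\circ t).$$
Since $|Az|=O_*(|A|_F)$, we have $\tilde z^TA\tilde z-z^TAz=O_*(|A|_FN^{-1/2})$. Lemma A.4 applied to $y_0^+=\tilde z$ then gives $z^TAz=O_*(\sigma(A))$. By Lemma A.4 and (A.10), every coordinate of $J^{-1}\beta(A)$ is $O_*(\sigma(A))$. This proves the bound on $\varphi(x_0)$.

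By (A.5), $\nu+t=\tilde M\Delta t$, so $|\nu+t|\prec N^{-1}$ and $|\nu\circ\nu-t\circ t|\prec N^{-3/2}$. Together with (A.13), this gives $|\delta-J^{-1}(t\circ t)|\prec N^{-3/2}$. Since $Y\Delta\tilde Y^T=Y\Delta Y^T-Y\Delta\tilde M\Delta Y^T$, we obtain
$$\big|Y\Delta\tilde Y^T-Y\,\mathrm{diag}\{J^{-1}(t\circ t)\}\,Y^T\big|_F\prec N^{-1/2}.$$
Substitution in (A.11) proves (A.12). □

Define $Q_1(F)=N(G^+-G)F$. Let $Q_2(F)$ be the symmetric matrix such that, for all symmetric $B$,
$$\mathrm{tr}\{BQ_2(F)\}=N\{\mathcal B^+(B,F)-\mathcal B(B,F)\}.$$

**Lemma A.6.** *For $i=1,2$, we have $\mathrm{tr}\{BQ_i(F)\}\prec1$, uniformly over symmetric $B,F$ in either of the following cases:*

*(a) $B$ and $F$ are functions of $(x_j)_{j\in\mathcal I}$, with $|B|_F\le1$ and $|F|_F\le1$;*

*(b) $B$ and $F$ are deterministic, with $|B|_*\le1$ and $\|F\|\le1$.*

*Moreover, for a further independent copy $x$,*
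$$|\varphi^+(x)-\varphi(x)|+|\psi^+(x)-\psi(x)|\prec\sigma(A)N^{-1/2}. \tag{A.14}$$

*Proof.* Write $N(G^+-G)=\Upsilon-zz^T$, where $\Upsilon=Y\Delta\tilde Y^T-rz^T-\tilde zr^T$. Then $\|\Upsilon\|\prec1$. In both cases, $|FB|_*+|FGB|_*\le C$ and $|B|_*|F|_*\le N$. By (A.2) and $|z|^2\le CN$, each of
$$\mathrm{tr}\{B(\Upsilon-zz^T)F\},\quad\mathrm{tr}\{B(\Upsilon-zz^T)FG\},\quad N^{-1}\mathrm{tr}\{B(\Upsilon-zz^T)F(\Upsilon-zz^T)\}$$
is $O_\prec(1)$. This handles $Q_1$ and the first term of $\mathcal B$.

For the second term, take the Schur complement of the entry $J^+_{00}=1$. By (A.11),
$$\beta^+(B)^T(J^+)^{-1}\beta^+(F)=(\tilde z^TB\tilde z)(\tilde z^TF\tilde z)+\beta'(B)^TJ'^{-1}\beta'(F),$$
where
$$\beta'_j(B)=\tilde y_j^TB\tilde y_j+2\nu_j\tilde z^TB\tilde y_j,\qquad J'=\tilde M\circ\tilde M+2\,\mathrm{diag}(\nu)\tilde M\,\mathrm{diag}(\nu).$$
The diagonal of a matrix has Euclidean norm at most the Frobenius norm of the matrix. So, for any $F$ that does not depend on $x_0$, (A.2), (A.9) and (A.13) give
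$$|\beta(F)|\le CN|F|_F,\qquad|\beta'(F)-\beta(F)|\prec|F|_F,\qquad\|J'-J\|\prec N^{-1}.$$
The increment of $\beta(B)^TJ^{-1}\beta(F)$ is therefore
$$(\tilde z^TB\tilde z)(\tilde z^TF\tilde z)+\{\beta'(B)-\beta(B)\}^TJ^{-1}\beta(F)+|\beta'(B)|\,O_\prec(|F|_F). \tag{A.15}$$
We must show that this is $O_\prec(N)$. The first term has this order in both cases, and in case (a) so do the other two.

In case (b), $|F|_F\le\sqrt N$ and $\sigma(B)\le C$. Lemma A.4 gives $|\beta'(B)|\prec\sqrt N$, which handles the third term. Put $v=J^{-1}\beta(F)$; by (A.10), $|v|_\infty\prec N$. Let $\Psi=Y\mathrm{diag}(v)Y^T$ and $\tilde\Psi=\tilde Y\mathrm{diag}(v)\tilde Y^T$. Then $\|\Psi\|\prec N^2$ and $\|\tilde\Psi-\Psi\|\prec N$. The second term of (A.15) equals
$$\mathrm{tr}\{B(\tilde\Psi-\Psi)\}-2N^{-1}\tilde z^TB\tilde\Psi x_0=-2N^{-1}x_0^TGB\Psi x_0+O_\prec(N).$$
The matrix $GB\Psi$ is independent of $x_0$, so (A.2) shows that this is $O_\prec(N)$.

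For (A.14), observe that
$$|(G^+-G)A|_*\le N^{-1}(|z||Az|+\|\Upsilon\||A|_*)\prec|A|_FN^{-1/2}.$$
By (A.2), this bounds the increments of $\psi(x)$ and of $x^TGAGx$. For the rest of $\varphi(x)$, use (A.15) with $B=A$ and $F=xx^T$. Here $|F|_F\le N$, $\tilde z^TF\tilde z\prec N$, $|\beta(F)|\prec N^{3/2}$ and $|\beta'(A)|\prec\sqrt N\sigma(A)$. So (A.15) is $O_\prec(N^{3/2}\sigma(A))$. Dividing by $N^2$ completes the proof. □

## APPENDIX B: PROOFS OF MAIN RESULTS

Unless stated otherwise, $|\mathcal I|=m=N-1$. We write $\mathsf E_0$ for expectation over $x_0$ alone.

**Proof of Theorem 2.1.** The enlarged sample has exactly $N$ points, so (A.4) gives $\sum_i(x_iy_i^{+T}-I)=0$. Also $y_0^+=Gx_0+r$. By exchangeability, every integrable symmetric function $g^+$ of these $N$ points satisfies
$$\mathsf E\{(x_0x_0^TG-I+x_0r^T)\,g^+\}=0. \tag{B.1}$$
Let $R_0=\mathsf E_0(x_0r^T)$. The coordinates of $x_0$ are orthonormal in $L^2$, so Bessel's inequality and Lemma A.5 give
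$$\mathsf E|R_0|_F^2\le\mathsf E|r|^2\le C\rho^3/N. \tag{B.2}$$
Taking $g^+=1$ gives $\mathsf EG-I=-\mathsf ER_0$, which proves (2.4).

By Lemma A.5, deleting one observation changes $\mathrm{tr}(AG)$ by $O_*(\sigma(A)/N)$. Hence (A.3) and (B.2) give
$$\mathrm{tr}\{A(G-I)\}=O_*(\sigma(A)N^{-1/2}). \tag{B.3}$$
This is (2.5) in standardized coordinates. The event $\mathcal E$ is the intersection of the event in Lemma A.4 with the event that no observation is truncated. □

By the deletion bound, (B.3) also holds for $|\mathcal I|=N-2$. For both sample sizes it gives $u^T(G-I)v=O_*(|u||v|N^{-1/2})$. Taking $u=Ax$ and $v=x$ for an independent $x$, we obtain
$$\psi(x)=O_*(\sigma(A)). \tag{B.4}$$

Let $\ell_j=(0,e_j^T\Omega^{1/2})^T$, where $e_j$ is the $j$th coordinate vector. Define the linear map
$$\mathcal PB=\big(\tfrac12\ell_j^T(B+B^T)\ell_k\big)_{(j,k)\in\mathcal S}.$$
Then $\mathcal PI=\omega$, $\mathcal P(xx^T)=W$, and $\mathcal PG$ is the block estimate of $\omega$. For $b\in\mathbb R^s$, the symmetric matrix $A=\mathcal P^*b$ satisfies $\mathrm{tr}(AB)=b^T\mathcal PB$. By Assumption 2.3(i), $|A|_F\le C|b|$, and $|A|_*\le C$ if $b$ is a coordinate vector. Set
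$$\zeta=\sqrt N\,\mathcal P(G-I),\qquad\Xi=\mathsf E\zeta\zeta^T.$$
By (B.3),
$$\Xi\preceq C(\Gamma+\omega\omega^T+I). \tag{B.5}$$

The next lemma shows that $b^T\zeta$ is nearly normal in most directions $b$. As in Chatterjee (2008), normality is derived from the concentration of a random variance in a Stein identity.

**Lemma B.1.** *Under Assumptions 2.1, 2.2 and 2.3(i), there is a deterministic matrix $\Lambda\succeq0$ with $|\Lambda|_F\le C(\rho^3+N^{-1/7}\sqrt s)$ such that, for all $b\in\mathbb R^s$ and $\sigma=\sigma(\mathcal P^*b)$,*
$$\big|\mathsf Ee^{\mathrm ib^T\zeta}-e^{-b^T\Xi b/2}\big|\le C(1+\sigma)^3\{(b^T\Lambda b)^{1/2}+N^{-1/13}\}. \tag{B.6}$$

*Proof.* *Step 1: a Stein identity.* Let $A=\mathcal P^*b$ and $\xi=b^T\zeta=\sqrt N\,\mathrm{tr}\{A(G-I)\}$. Define $\xi^+$ in the same way from $G^+$. Let $g$ satisfy $|g(0)|,|g'|,|g''|\le1$. By (B.1),
$$\mathsf E[\{\psi(x_0)+x_0^TAr\}\,g(\xi^+)]=0.$$
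We have $\mathsf E_0\psi(x_0)=\xi/\sqrt N$, $\mathsf E_0(x_0^TAr)=b^T\mathcal PR_0$ and $x_0^TAr=O_*(\sigma N^{-1/2})$. By (A.12),
$$\xi^+-\xi=-N^{-1/2}\varphi(x_0)+O_\prec(\sigma/N).$$
Expand $g$ at $\xi$ and multiply by $\sqrt N$. With $\tau=\mathsf E_x\{\psi(x)\varphi(x)\}$ and $\Lambda_0=N\,\mathsf E\{\mathcal PR_0(\mathcal PR_0)^T\}$, this gives
$$|\mathsf E\,\xi g(\xi)-\mathsf E\,\tau g'(\xi)|\le C(1+\sigma)(b^T\Lambda_0b)^{1/2}+C(1+\sigma)^3N^{-1/3}. \tag{B.7}$$
By (B.2), $|\Lambda_0|_F\le\mathrm{tr}\Lambda_0\le C\rho^3$.

*Step 2: concentration of $\tau$.* For a square integrable function $h$, put $Vh=\mathsf E\{h(x)xx^T\}$. By (A.1), $\|Vh\|\le C\|h\|_2$. The operator $V^*V$ has kernel $(x^Tx')^2$, so the sum of its squared eigenvalues is $\mathsf E(x^Tx')^4\le CN^2$.

Let $h_1,\dots,h_{k_0}$ be orthonormal eigenfunctions for the eigenvalues above $N^{5/6}$. Then $k_0\le CN^{1/3}$. The matrices $F_k=Vh_k$ are deterministic and satisfy $\|F_k\|\le C$. Every $h$ has a decomposition
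$$Vh=\sum_{k\le k_0}\langle h,h_k\rangle F_k+F',\qquad|F'|_F^2\le N^{5/6}\|h\|_2^2. \tag{B.8}$$

To bound the variance of $\tau$ by (A.3), pass from $N-2$ to $N-1$ observations. By (A.14), the resulting increment of $\tau$ is
$$N^{-1}\mathrm{tr}\{AQ_1(V\varphi)\}+N^{-1}\mathrm{tr}\{AQ_2(V\psi)\}+O_\prec(\sigma^2/N).$$
Here $\varphi$ and $\psi$ are computed from the smaller sample. Their $L^2$ norms in $x$ are $O_*(\sigma)$, by Lemma A.5 and (B.4).

Apply (B.8) to both functions. By Lemma A.6(a), the parts $F'$ contribute $O_\prec(N^{5/12}\sigma^2)$ to the traces. For the other parts, define
$$\Lambda_{ik}=\mathsf E\big[\mathcal PQ_i(F_k)\{\mathcal PQ_i(F_k)\}^T\big].$$
The Cauchy–Schwarz inequality in $k$ and (A.3) give, for every $\epsilon>0$,
$$\mathsf{Var}(\tau)\le C_\epsilon N^\epsilon\Big(\frac{\sigma^2}N\sum_{i=1}^2\sum_{k\le k_0}b^T\Lambda_{ik}b+N^{-1/6}\sigma^4\Big).$$
Since $|F_k|_F\le C\sqrt N$, Lemma A.6(a) gives $\|\Lambda_{ik}\|\prec N$. By Lemma A.6(b), each diagonal entry of $\Lambda_{ik}$ is $O_\prec(1)$. Hence
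$$|\Lambda_{ik}|_F^2\le\|\Lambda_{ik}\|\,\mathrm{tr}\Lambda_{ik}\prec Ns.$$
Fix a small $\epsilon$ and put $\Lambda_1=N^{\epsilon-1}\sum_{i,k}\Lambda_{ik}$. Then $|\Lambda_1|_F\le CN^{-1/7}\sqrt s$, and
$$\mathsf{Var}(\tau)^{1/2}\le C\sigma(b^T\Lambda_1b)^{1/2}+C\sigma^2N^{-1/13}. \tag{B.9}$$

*Step 3: conclusion.* Put $\Lambda=\Lambda_0+\Lambda_1$, and let $\varepsilon_b$ denote the right side of (B.6). Taking $g(\xi)=\xi$ in (B.7) gives $\mathsf E\tau=b^T\Xi b+O(\varepsilon_b)$. Next take $g(\xi)=e^{\mathrm it\xi}$ with $0\le t\le1$. By (B.7) and (B.9), the characteristic function $\chi$ of $\xi$ satisfies
$$\chi'(t)=-t\,(b^T\Xi b)\,\chi(t)+O(\varepsilon_b).$$
Since $b^T\Xi b\ge0$, solving this equation from $\chi(0)=1$ proves (B.6). □

We shall use two further facts. For random vectors $u,v$ and an independent copy $(u',v')$,
$$|\mathsf Euv^T|_F^2=\mathsf E(u^Tu')(v^Tv')\le|\mathsf Euu^T|_F\,|\mathsf Evv^T|_F. \tag{B.10}$$
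For a nonconstant polynomial $f$ of degree at most two in Gaussian variables, Theorem 8 of Carbery and Wright (2001) gives
$$\mathsf P(|f|\le t\|f\|_2)\le C\sqrt t,\qquad t>0. \tag{B.11}$$

**Proof of Theorem 2.2.** We first show that $|\Xi|_F\asymp\gamma$. The upper bound follows from (B.5), since $\omega=0$.

For the lower bound, put $W_i=\mathcal P(x_ix_i^T)$ and $\zeta_0=N^{-1/2}\sum_{i\in\mathcal I}W_i$. Apply $\mathcal P$ to (B.1), and let $g^+$ range over the coordinates of $W_0+\sqrt N\zeta_0$. This gives
$$\mathsf E\zeta\zeta_0^T+\Gamma=-\mathsf E(uW_0^T)-\sqrt N\,\mathsf E\{(\mathcal PR_0)\zeta_0^T\},$$
where $u=\mathcal P\{x_0x_0^T(\mathsf EG-I)+x_0r^T\}$. By (A.2), (B.2) and Lemma A.5, $\|b^Tu\|_2\le C|b|N^{-1/2}$ for all $b$. So $|\mathsf Euu^T|_F\le C\sqrt s/N$. Now (B.10), (2.6) and Assumption 2.3(ii) give
$$|\mathsf E\zeta\zeta_0^T+\Gamma|_F^2\le C(\sqrt s/N+\rho^3)|\Gamma|_F=o(|\Gamma|_F^2).$$
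Also $|\mathsf E\zeta\zeta_0^T|_F^2\le|\Xi|_F|\Gamma|_F$, by (B.10). Therefore $|\Xi|_F\ge\{1-o(1)\}|\Gamma|_F\ge c\gamma$.

Let $\zeta_1,\dots,\zeta_K$ be the independent copies of $\zeta$ from the $K$ blocks. Fix real numbers $t_{aa'}$, and consider the characteristic function of
$$\gamma^{-1}\sum_{a<a'}t_{aa'}\zeta_a^T\zeta_{a'}.$$
Replace the $\zeta_a$ by the $Z_a$ one at a time. At each step the sum is affine in the vector being replaced. Its coefficient $b$ is independent of that vector, and $\mathsf Ebb^T\preceq C\Xi/\gamma^2$. Hence
$$\mathsf E\,\sigma(\mathcal P^*b)^2\le C\,\frac{\mathrm{tr}\{(\Gamma+I)\Xi\}}{\gamma^2}\le C,\qquad\mathsf E\,b^T\Lambda b\le C\,\frac{|\Lambda|_F}\gamma\to0.$$
By Lemma B.1, the conditional change in the characteristic function tends to zero in probability. It is bounded by $2$, so its expectation also tends to zero.

The two vectors of normalized inner products are tight, and their characteristic functions have a vanishing difference. Every subsequence thus has a further subsequence along which they share a limit law. A fixed nonzero linear combination of the Gaussian inner products has variance $\sum t_{aa'}^2|\Xi|_F^2/\gamma^2$, which is bounded below. By (B.11), the limit law gives mass zero to every affine hyperplane, and hence to the boundary of $\mathcal R$. The portmanteau theorem completes the proof. □

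**Proof of Theorem 2.3.** We have
$$T_1-T_l=2\sum_{a<a'}(1-H_{la}H_{la'})\,\tilde\omega_a^T\tilde\omega_{a'}. \tag{B.12}$$
Thus both rejection regions are polyhedral sets in the inner products between distinct blocks, and both are invariant under positive scaling. By Theorem 2.2, it suffices to compute their probabilities for $Z_1,\dots,Z_K$.

The vectors $\sum_aH_{la}Z_a$, $l\le K$, are i.i.d. $N(0,K\Xi)$, and $\Xi\ne0$. The rank of the first squared norm is therefore uniform, which settles $\phi^H_\alpha$.

Given $Z_3$, the variables $(Z_1\pm Z_2)^TZ_3$ are independent centered normals with the same variance, which is almost surely positive. The first divided by the absolute value of the second is standard Cauchy. This settles $\phi_\alpha^C$. □

**Proof of Theorem 3.1.** Put $\vartheta=\sqrt N\omega$ and $\gamma'=\gamma+|\omega|^2$. By (B.5), $|\Xi|_F\le C\gamma'$. For $a\ne a'$,
$$\mathsf E\big\{(\vartheta+\zeta_a)^T(\vartheta+\zeta_{a'})-|\vartheta|^2\big\}^2\le C(|\vartheta|^2\gamma'+\gamma'^2).$$
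By (B.12) and the definition of $\phi^C_\alpha$, both tests reject when all these inner products are within $c|\vartheta|^2$ of $|\vartheta|^2$, for a small constant $c$. Chebyshev's inequality proves the theorem, because $\gamma'/|\vartheta|^2=\gamma/(N|\omega|^2)+1/N$. □

**Proof of Theorem 3.2.** In this proof $x$ is not truncated. We use the Maurey–Pisier inequality (Pisier (1986), Theorem 2.2). Let $\eta,\tilde\eta$ be independent $N(0,I_s)$ vectors. If $f$ is a smooth Lipschitz map into a finite dimensional space and $\Psi$ is convex, then
$$\mathsf E\,\Psi\{f(\eta)-\mathsf Ef(\eta)\}\le\mathsf E\,\Psi\{\tfrac\pi2\nabla f(\eta)\tilde\eta\}. \tag{B.13}$$
Every $f$ to which we apply this is odd, and hence centered.

Let $c_0\in(0,1/2)$ be a small constant, and put $a^2=c_0/(n\gamma)$ with $\gamma=\gamma(P)$. Define
$$g_\eta=\tfrac\epsilon2\{\sin(a\eta^TW)-\mathsf E_P\sin(a\eta^TW)\},\qquad dQ_\eta=(1+g_\eta)\,dP.$$
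Then $|g_\eta|\le\epsilon$ and $\nabla_\eta g_\eta=\tfrac12\epsilon aW_\eta$, where $W_\eta$ is $W\cos(a\eta^TW)$ centered under $P$.

Since $\mathsf E_PW=0$, we have $\mathsf E_PW_\eta W_\eta^T\preceq\Gamma$. By Assumption 2.1, $\|b^TW_\eta\|_4\le C(b^T\Gamma b)^{1/2}$ for all $b$. Let primes on $x$ and $W$ denote an independent observation. Applying the last bound twice gives
$$\|W^TW'\|_4+\|W_\eta^TW'_\eta\|_4\le C\gamma. \tag{B.14}$$

*Step 1: the mixture is close to $P^n$.* Let $\chi^2$ be the chi-square divergence of $\mathsf E_\eta Q_\eta^n$ from $P^n$. Let $\eta_1,\eta_2$ be independent copies of $\eta$. Applying (B.13) first in $\eta_1$ and then in $\eta_2$ gives
$$1+\chi^2\le\mathsf E\exp\{n\,\mathsf E_P(g_{\eta_1}g_{\eta_2})\}\le\mathsf E\exp(\tilde\eta_1^TB\tilde\eta_2),$$
where $B=n(\pi\epsilon a/4)^2\,\mathsf E_PW_{\eta_1}W_{\eta_2}^T$. By (B.10), $|B|_F\le c_0$. Given $B$, the last expectation equals $\det(I-BB^T)^{-1/2}\le1+c_0^2$. So the power of the test at $Q_\eta$, averaged over $\eta$, is at most $\alpha+c_0$.

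*Step 2: the size of the signal.* Under $Q_\eta$, the second moment matrix of $x$ is $I+D_\eta$, where $D_\eta=\mathsf E_P(g_\eta xx^T)$ and $\|D_\eta\|\le\epsilon$. The precision matrix of $X$ is the lower right block of the inverse second moment matrix of $(1,X^T)^T$. Since $\mathcal PI=0$, it follows that
$$\omega(Q_\eta)=\mathcal P\{(I+D_\eta)^{-1}\},\qquad|\omega(Q_\eta)+\mathcal PD_\eta|\le C|D_\eta^2|_F .$$
Let $B_l=\mathsf E_P\{(W_\eta)_l\,xx^T\}$, $l\le s$. Then
$$\sum_lB_l^2=\mathsf E_P\{xx'^T(x^Tx')\,W_\eta^TW_\eta'\}.$$
The products of a coordinate of $x$ and a coordinate of $x'$ are orthonormal. By Bessel's inequality and (B.14), this matrix has Frobenius norm at most $C\sqrt p\,\gamma$, and hence trace at most $Cp\gamma$. Wick's formula gives $\mathsf E_{\tilde\eta}\mathrm{tr}(\sum_l\tilde\eta_lB_l)^4\le3|\sum_lB_l^2|_F^2$. Applying (B.13) with $\Psi(B)=\mathrm{tr}B^4$ and with $\Psi(B)=|B|_F^2$, we obtain
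$$\mathsf E|D_\eta^2|_F^2\le C(\epsilon a)^4p\gamma^2\le Cc_0(\epsilon a\gamma)^2,\qquad\mathsf E|D_\eta|_F^2\le Ca^2p\gamma\le Cc_0 .$$

Put $t=a\eta^TW$. Then $\mathcal PD_\eta-\tfrac12\epsilon a\Gamma\eta=\tfrac\epsilon2\mathsf E_P\{W(\sin t-t)\}$. By (B.13), the Cauchy–Schwarz inequality and (B.14), the mean square of this vector is at most
$$C(\epsilon a)^2\,\mathsf E_\eta\big|\mathsf E_P\{WW^T(1-\cos t)\}\big|_F^2\le C(\epsilon a\gamma)^2\,\mathsf E(1-\cos t)^2 .$$
Here $\mathsf E(1-\cos t)^2\le a^2\,\mathrm{tr}\Gamma\le a^2\sqrt s\,\gamma\le c_0$, because $\sqrt s\le p\le n$. Altogether,
$$\mathsf E\big|\omega(Q_\eta)+\tfrac12\epsilon a\Gamma\eta\big|^2\le Cc_0(\epsilon a\gamma)^2 .$$
By (B.11), $\mathsf P(|\Gamma\eta|\le c_0^{1/3}|\Gamma|_F)\le Cc_0^{1/3}$. Also $|\Gamma|_F\asymp\gamma$ by Assumption 2.3(ii). Markov's inequality now shows that, with probability at least $1-Cc_0^{1/3}$ over $\eta$,
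$$|\omega(Q_\eta)|^2\ge c\,\epsilon^2c_0^{5/3}\gamma/n\quad\text{and}\quad|D_\eta|_F\le1. \tag{B.15}$$
By Step 1, some $\eta$ satisfying (B.15) gives power at most $(\alpha+c_0)/(1-Cc_0^{1/3})$. For $c_0$ small enough in terms of $\epsilon$, this is at most $\alpha+\epsilon$. Let $Q=Q_\eta$ for such an $\eta$.

*Step 3: comparison of the scales.* Let $A=\mathcal P^*b$. The analogue of $b^TW$ for the law $Q$ is $x^T(I+D_\eta)^{-1}A(I+D_\eta)^{-1}x$. It differs from $x^TAx$ by a quadratic form whose matrix has nuclear norm at most $C|D_\eta|_F|A|_F\le C|b|$. By (A.2) and $dQ/dP\le2$, we get $\Gamma(Q)\preceq C\{\Gamma(P)+I\}$. Thus $\gamma(Q)\le C\gamma(P)$, and (B.15) proves the theorem. □

**Proof of the claim in Example 2.1.** Take $N=n$ and unit weights. Since $|x|^2\le1+9p/5$, condition (A.1) holds, and the lower right block of $G$ is the inverse sample covariance matrix. The first two steps in the proof of Lemma A.2(i) show that each entry of $G-\bar G$ is $O_*(n^{-1/2})$, and that
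$$\|\bar G-T^{-1}\|=O(n^{-1/2}),\qquad T=\mathsf E\frac{xx^T}{1+x^T\bar Gx/n},\qquad cI\preceq T\preceq I .$$
Index the coordinates of $x$ by $0,\dots,p$. By sign and permutation symmetry, $\bar G$ and $T$ are block diagonal, with blocks $\{0\}$, $\{1,2\}$ and $\{3,\dots,p\}$. The last block of $\bar G$ is $hI$, with $1-o(1)\le h\le C$. Hence $x^T\bar Gx/n=hc_*\varrho^2+o(1)$, and
$$T_{12}=\tfrac12\{(1+9hc_*/5)^{-1}-(1+hc_*/5)^{-1}\}+o(1)\le-c .$$
Inverting the $2\times2$ block gives $(T^{-1})_{12}\ge-T_{12}\ge c$, as claimed. □
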